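\documentclass{llncs}
\usepackage{amsmath}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\gap}{\mathrm{gap}}
\begin{document}
\title{Strongly Solving Simple Recursive Games\\ Without Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Andersson, Hansen, Miltersen and S\o{}rensen gave an almost-linear time
comparison-based algorithm that solves a simple recursive game from one
starting position. To solve it from all positions, they sort the payoffs.
We show that sorting can be avoided. For a game with $m$ arcs and $n$
terminals, we give a deterministic comparison-based algorithm that finds a
subgame perfect equilibrium in $O(m\sqrt{\log n})$ time in the worst case
and, on every game graph, in $O(m)$ time on average over the $n!$ orders of
the payoffs. A Las Vegas version takes expected time $O(m+\Delta)$ on all
but a $2^{-\Delta}$ fraction of the orders, for every $\Delta\ge0$. We leave
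open whether such an equilibrium can be found in linear time in the worst
case.
\end{abstract}

\section{Introduction}
When a game is played on an acyclic graph, backward induction finds optimal
play from every position in linear time. Cycles make the task harder, since
the graph no longer prescribes an order in which to evaluate the positions.
With moves of chance, this leads to Condon's simple stochastic games
\cite{Condon}. Without them, a suitable order can be read off the sorted list
of payoffs, and what remains to be understood is how much of that list one
needs to know.

\subsection{Simple Recursive Games}
In a \emph{simple recursive game} \cite{AHMS}, also known as a
\emph{deterministic graphical game} \cite{Washburn}, two players, Max and
Min, move a token along the arcs of a digraph. Every non-terminal vertex is
controlled by one of them. When the token arrives at a terminal, Max receives
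the real payoff of that terminal from Min. If it never does, nothing is paid.
We write $m$ for the number of arcs and $n$ for the number of terminals.
Andersson, Hansen, Miltersen and S\o{}rensen \cite{AHMS} distinguish two
kinds of solution.
\begin{itemize}
\item A \emph{weak solution} consists of the value of one given starting
position and positional strategies that are optimal from there. It is a Nash
equilibrium.
\item A \emph{strong solution} consists of the values of all positions and
one pair of positional strategies that is optimal from each of them. It is a
subgame perfect equilibrium.
\end{itemize}

\subsection{Comparison-Based Algorithms}
The main theorem of \cite{AHMS} gives a weak solution in time
$O(m+m(\log^*m-\log^*\frac mn))$, by a method related to that of Gabow and
Tarjan \cite{GT}. Andersson \cite{Andersson} obtained $O(m\log^*n)$ time with
$O(n)$ comparisons. Chechik, Kaplan, Thorup, Zamir and Zwick \cite{CKTZZ}
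proposed a linear time algorithm for weak solutions, but Gorbachev
\cite{Gorbachev} has given a counterexample to it.

The algorithms of \cite{AHMS,Andersson} gain their speed by discarding
payoffs that are far from the value of the starting position. A strong
solution offers no such opportunity. For it, \cite{AHMS} gives the
\emph{sorting method}, which takes $O(m+n\log n)$ time, and we know of no
published improvement. The following questions are raised there.

\medskip\noindent
{\bf Problem.} {\em Does a comparison-based algorithm exist that finds a
strong solution in $O(m)$ time, or at least with $O(m)$ comparisons?}
\medskip

\noindent
More is known for single-source bottleneck paths in a digraph, which is a
special case. There, Duan, Lyu, Wu and Xie \cite{DLWX} beat sorting on sparse
graphs with a randomized algorithm of expected time $O(m\sqrt{\log n})$.

\subsection{Our Results}
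We strengthen the conclusion of the theorem of \cite{AHMS} from weak to
strong solutions. Our algorithms are comparison-based, accept every game
graph, and always return a correct answer.

\subsubsection*{Faster Than Sorting in the Worst Case.}
A strong solution can be found deterministically in $O(m\sqrt{\log n})$ time
(Theorem~\ref{worst}). This beats the sorting method whenever
$m=o(n\sqrt{\log n})$. The idea of paying for binary searches with deleted
arcs of a spanning tree is due to Duan et al.\ \cite{DLWX}. We carry it over
to two players and remove the randomization.

\subsubsection*{Linear Time on Almost All Orders.}
Our main result answers both questions positively on almost all inputs. Fix
any game graph. If $n$ distinct payoffs are assigned to its terminals in
uniformly random order, a deterministic algorithm finds a strong solution in
$O(m)$ average time (Theorem~\ref{average}). Sorting the same inputs takes
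$\Omega(n\log n)$ comparisons on average.

Much less than a uniformly random order is needed. For every $\Delta\ge0$, a
Las Vegas version of the algorithm takes expected time $O(m+\Delta)$ on all
but a $2^{-\Delta}$ fraction of the orders (Theorem~\ref{main}). In
particular, it is linear outside a $2^{-m}$ fraction. If the order comes from
an unknown distribution of entropy $H$, the expected time is
$O(m+\log n!-H)$.

The algorithm processes a terminal before its place in the order is known,
and locates it more precisely only when it has a reason to. Optimistic
execution with rollback goes back to Jefferson \cite{Jefferson}. Refining an
input only when necessary appears in computing with uncertainty \cite{BHKR}
and in smoothed analysis \cite{BV}, and random samples are used to avoid a
full sort in \cite{GKKS}. Meyer \cite{Meyer} obtained linear average time on
arbitrary graphs for shortest paths, using arithmetic on the random weights.

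We do not settle the two questions in the worst case, and we do not improve
the worst-case bound of \cite{AHMS} when only a weak solution is wanted.

\section{Preliminaries}
\begin{definition}
A \emph{simple recursive game (SRG)} consists of a digraph and a payoff
function $p:T\to\mathbf R$, where the set $T$ of \emph{terminals} is the set
of vertices without outgoing arcs. Every other vertex is a \emph{Max-vertex}
or a \emph{Min-vertex}. We write $\Val(v)$ for the value of the game started
at $v$, with infinite play worth $0$.\qed
\end{definition}
As in \cite{AHMS}, we take the payoffs to be distinct, breaking ties
consistently, and we assume that each terminal of the input has an incoming
arc. Thus $n\le m$ and there are at most $2m$ vertices. We work on a random
access machine that can only compare payoffs with each other and with $0$.
Logarithms are binary, and $n\ge2$.

\begin{proposition}[{\cite[Section 2]{AHMS}}]\label{basic}
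In an SRG, (a) the signs of all values can be found in $O(m)$ time;
(b) deleting arcs whose ends have different values changes no value; and
(c) given all values, a strong solution can be found in $O(m)$ time.\qed
\end{proposition}
\begin{remark}
By (c), we need only compute values. By (a) and (b), we may treat the
vertices of positive value and those of negative value as two separate games,
and exchanging the players turns the second into one like the first. We
therefore describe our algorithms for \emph{positive} games, in which all
values are positive.
\end{remark}

\begin{definition}
The \emph{rank} $r(t)$ of a terminal is its position in the list of terminals
by decreasing payoff. A set $X$ of vertices \emph{attracts} a Max-vertex that
has a successor in $X$, and a Min-vertex that has all its successors in $X$.
It is \emph{closed} if it contains every vertex it attracts. Let $A_i$ be the
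least closed set containing the terminals of rank at most $i$.\qed
\end{definition}
The next lemma is the principle behind retrograde analysis.
\begin{lemma}\label{retro}
In a positive game, $A_n$ contains every vertex. If $r(v)$ denotes the least
$i$ with $v\in A_i$, then $\Val(v)$ is the payoff of the terminal of rank
$r(v)$.
\end{lemma}
\begin{proof}
Build $A_i$ by adding attracted vertices one at a time. Within $A_i$, Max can
ensure that each move leads to a vertex added earlier, so that play ends at a
terminal of rank at most $i$. Outside $A_i$, Min can keep the token outside,
so that play is infinite or ends at a terminal of rank above $i$. For $i=n$
this contradicts positivity unless $A_n$ is everything. Taking $i=r(v)$ and
$i=r(v)-1$ gives the second claim.
\qed\end{proof}
It follows that $r(u)$ is the least rank of a successor if $u$ is a
Max-vertex, and the greatest if $u$ is a Min-vertex. Suppose also that we are
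given an ordered partition of the terminals into groups of consecutive ranks.
Then we can find the group containing $r(v)$, for all $v$, in linear time: add
the groups in order, and close the set after each one, scanning every arc
once, when its head is added.

\begin{definition}
In any SRG, the \emph{class} of a terminal $t$ with $p(t)\ne0$ is
$K(t)=\{v:\Val(v)=p(t)\}$. Two different terminals are \emph{neighbors} if
their payoffs have the same sign and an arc, in either direction, joins their
classes. Let $\gap(t)$ be the minimum of $|r(t)-r(t')|$ over the neighbors
$t'$ of $t$, or $n$ if there are none. The \emph{crowding} of the game is
\[
D=\sum_{t\in T}\log\frac{n}{\gap(t)}\,.
\]
\end{definition}
Connectivity will always refer to the underlying undirected graph. Each class
is connected: when $A_{i-1}$ is extended to $A_i$, every new non-terminal has
an arc to an earlier new vertex.

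\begin{definition}
A game is \emph{binary} if no vertex has more than two incoming or more than
two outgoing arcs.\qed
\end{definition}
To make a game binary, replace the outgoing arcs of each vertex by a binary
tree of vertices of the same player, and its incoming arcs by a binary tree of
vertices with one outgoing arc each. This does not depend on the payoffs,
preserves the terminals and the values of the original vertices, and produces
$O(m)$ arcs.

\section{Strongly Solving Simple Recursive Games}
\subsection{In the Worst Case}\label{sec:worst}
We divide the payoffs into buckets, find the bucket of every value, and delete
the arcs between buckets. Terminals that are close in the graph either share a
bucket, which is cheap to check, or are separated by an arc that we are about
to delete.

\paragraph{Algorithm.}
Let $\ell=\lceil\sqrt{\log n}\,\rceil$. Treat each connected component $Q$ of
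a positive game as follows. If $Q$ has one terminal, its payoff is the value
of all vertices of $Q$. Otherwise, let $Q$ have $m_Q$ arcs and $n_Q$
terminals, and put $c=\lceil n_Q/2^\ell\rceil$.
\begin{enumerate}
\item Walk around a spanning tree of $Q$, using each tree arc twice, and list
the terminals in order of first visit.
\item Insert the terminals, in this order, into buckets. The buckets
correspond to intervals that partition the real line, and are kept in a
balanced search tree. Initially there is one. To insert a terminal, first try
the bucket that now holds the previous terminal, and search the tree only if
this fails. Whenever a bucket holds $c+1$ terminals, split it at their median.
\item For every vertex, find the bucket that contains its value.
\item Delete the arcs between different buckets, and recurse on the
components.
\end{enumerate}

\paragraph{Analysis.}
Correctness follows from Lemma~\ref{retro} and Proposition~\ref{basic}(b).
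A split leaves at least $c/2$ terminals on each side, so the final number $b$
of buckets is at most $2n_Q/c\le2^{\ell+1}$. Hence an operation on the search
tree takes $O(\ell)$ time, and all medians are found in $O(bc)=O(n_Q)$ time
\cite{BFPRT}.

Let step 4 delete $d_Q$ arcs. If two consecutive terminals of the list end up
in different buckets, the part of the walk between them uses a deleted arc.
There are thus at most $2d_Q$ such pairs. Buckets are never merged, so this
bounds the number of failed tries. It also bounds the number $b-1$ of splits.
The four steps therefore take $O(m_Q+\ell d_Q)$ time, apart from the
recursion.

A component at depth $i$ of the recursion has at most
$\lceil n/2^{i\ell}\rceil$ terminals, so the depth is at most
$\lceil(\log n)/\ell\rceil$. Components at the same depth are disjoint, and no
arc is deleted twice. The total time is $O(m(\log n)/\ell+m\ell)$, which
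proves the following.

\begin{theorem}\label{worst}
A deterministic comparison-based algorithm strongly solves every SRG with $m$
arcs and $n\ge2$ terminals in $O(m\sqrt{\log n})$ time.\qed
\end{theorem}

\subsection{On Almost All Orders}\label{sec:typical}
We first give an algorithm whose running time is governed by the crowding,
although it does not know the classes in advance. We then show that no graph
can make the crowding much larger than $m$ for more than a few orders.

\subsubsection{Time in Terms of the Crowding.}
Let the game be binary and positive, with $n\ge16$; smaller games are solved
by sorting. Put $s_j=2^{2^j}$, and let $J\ge1$ be the largest integer with
$s_J\le\sqrt n$. Then $\log n=O(2^J)$.

The algorithm uses a \emph{sample}, which is a sequence of $s_J$ distinct
terminals. Let $S_0$ consist of the terminal of rank $1$. For $1\le j\le J$,
let $S_j$ consist of $S_0$ and the first $s_j$ members of the sample. Let
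$S_{J+1}=T$. Cutting $\{1,\dots,n\}$ just before the rank of each member of
$S_j$ gives intervals that we call \emph{$j$-cells}. The $(j+1)$-cells refine
the $j$-cells, and the $(J+1)$-cells are singletons. We sort
$S_0,\dots,S_J$ in $O(n)$ time. After this, the terminal that begins the
$j$-cell containing $r(t)$ can be found in $O(2^j)$ time, for any $t$ and
$j\le J+1$. Ranks are never computed. A rank is represented by its terminal,
and two ranks are compared by comparing payoffs.

\paragraph{Algorithm.}
We maintain a rank $\theta$, the \emph{clock}. Each terminal $t$ has a
\emph{level} $j(t)$, a rank $\theta_t$ called its \emph{appointment}, and a
\emph{region} $R(t)$ of vertices that it \emph{owns}. Regions are disjoint,
and a vertex in no region is \emph{free}. A terminal is \emph{waiting},
\emph{active} or \emph{done}. Initially $\theta=1$, and all terminals are
waiting, with level $0$, appointment $1$ and empty regions.

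To \emph{promote} $t$ is to free all vertices of $R(t)$, increase $j(t)$ by
one, and make $t$ waiting. Its new appointment is the larger of $\theta$ and
the first rank of the $j(t)$-cell containing $r(t)$.

While there are waiting terminals, choose one, $t$, with the smallest
appointment. Make it active, and set $\theta=\theta_t$ and $R(t)=\{t\}$. Then
repeatedly take an arc $(u,v)$ with $v\in R(t)$ that has not been scanned in
this activation, and do the following.
\begin{enumerate}
\item If $u$ is owned by a terminal $t'\ne t$, or $u$ is a free Min-vertex
with a successor owned by a terminal $t'\ne t$, call $t'$ the \emph{rival}.
Since the game is binary, there is at most one rival.
\item If there is a rival and $r(t')\ge\theta$, we have a \emph{conflict}. If
$j(t')\le j(t)$, promote $t'$ and return to step 1 with the same arc.
Otherwise promote $t$.
\item If there is no conflict, the arc is \emph{scanned}: if $u$ is free and
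the set of owned vertices attracts it, add $u$ to $R(t)$. If now $j(t)\le J$
and $|R(t)|>2^{j(t)}$, we have an \emph{overflow}, and we promote $t$.
\end{enumerate}
The activation ends as soon as $t$ is promoted. If instead no arc remains to
be scanned, $t$ becomes done. When all terminals are done, output the payoff
of its owner as the value of each vertex.

\paragraph{Analysis.}
A nonempty region $R(t)$ is connected and contains $t$. Let $C$ be the union
of the regions of the terminals that are currently done. In the course of an
activation $C$ can only shrink, until the active terminal becomes done.

\begin{lemma}\label{invariants}
The clock never decreases, no terminal of level $J+1$ is promoted, and the
following hold throughout.
\begin{itemize}
\item[(a)] For each terminal $t$, we have $\theta_t\le r(t)$, and these two
ranks lie in the same $j(t)$-cell. Moreover, $\theta_t\ge\theta$ if $t$ is
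waiting, $\theta_t=\theta$ if it is active, and $\theta_t\le\theta$ if it is
done.
\item[(b)] If an arc joins the regions of two done terminals $t'$ and $t$,
and $R(t')$ was completed first, then $r(t')<\theta_t$.
\item[(c)] $C$ is closed.
\item[(d)] $\theta_t\le r(v)\le r(t)$ for all $t$ and all $v\in R(t)$.
\end{itemize}
\end{lemma}
\begin{proof}
All claims hold initially, and we use induction over the steps.

(a) The clock moves to the smallest appointment of a waiting terminal, so it
does not decrease and (a) is preserved. In a conflict, both
$[\theta_t,r(t)]$ and $[\theta_{t'},r(t')]$ contain $\theta$. If both levels
were $J+1$, we would get $r(t)=\theta=r(t')$. So the terminal promoted has
level at most $J$, as it does in an overflow. Any promoted terminal has rank
at least $\theta$, and hence its new appointment satisfies (a). In particular,
a done terminal of rank below $\theta$ is never promoted again. We call such a
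terminal \emph{permanent}.

(b) Let $t$ become done while $t'$ is done. Then $R(t')$ was present during
the whole activation of $t$. If there is an arc from $R(t')$ to $R(t)$, then
$t'$ was the rival when that arc was scanned. Suppose there is an arc from
$u\in R(t)$ to $R(t')$. Just before it joined $R(t)$, the vertex $u$ was free
and had a successor in the closed set $C$. So it is a Min-vertex, and again
$t'$ was the rival at a scan. An arc is scanned only in the absence of a
conflict, so $r(t')<\theta=\theta_t$.

(c) First let a done terminal $t'$ be promoted, and suppose that
$C\setminus R(t')$ attracts a vertex $u$ outside it. As $C$ is closed,
$u\in R(t')$. Since $r(t')\ge\theta$, (a) and (b) show that every other region
in $C$ joined to $R(t')$ by an arc was completed before $R(t')$. Thus the
successors of $u$ in $C\setminus R(t')$ already lay in $C$ when $u$ was about
to join $R(t')$. At that time $C$ attracted the free vertex $u$, a
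contradiction.

Next let $t$ become done, and suppose that $C\cup R(t)$ attracts a free vertex
$u$. As $C$ is closed, $u$ has an arc into $R(t)$. Consider the last scan of
such an arc. All successors of $u$ that are owned now were owned then. After
that scan, $u$ was therefore owned, either by $t$ or by a permanent rival. So
it is still owned, a contradiction.

(d) Let $v$ join $R(t)$, where $\theta=\theta_t$. By (a), all terminals of
rank below $\theta$ are done, so $C\supseteq A_{\theta-1}$ by (c). Since $v$
was free, $r(v)\ge\theta$. The bound $r(v)\le r(t)$ is clear for $v=t$, and a
Max-vertex inherits it from its successor in $R(t)$. If $v$ is a Min-vertex,
each successor is owned by $t$ or by a rival of rank below $\theta\le r(t)$.
All its successors then have rank at most $r(t)$, and so does $v$.
\qed\end{proof}

\begin{lemma}\label{correct}
For every sample, the algorithm terminates and outputs the values of all
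vertices.
\end{lemma}
\begin{proof}
A terminal is promoted at most $J+1$ times, so the algorithm terminates. In
the end $C\supseteq A_n$, so every vertex $v$ has an owner. Let $f(v)$ be the
rank of this owner. By Lemma~\ref{invariants}(d), $r(v)\le f(v)$.

Let $u$ be a non-terminal. If $u$ is a Max-vertex, let $v$ be any successor.
If it is a Min-vertex, let $v$ be a successor whose final region was completed
last. When the final region $R(t)$ containing $v$ was completed, $C$ attracted
$u$ and hence contained it. By Lemma~\ref{invariants}(b), $u$ then belonged to
$R(t)$ or to the region of a permanent terminal of smaller rank. Therefore
$f(u)\le f(v)$. This shows that $\{v:f(v)\le i\}$ is closed for each $i$. It
contains the terminals of rank at most $i$, and hence $A_i$. Thus
$f(v)\le r(v)$ for all $v$.
\qed\end{proof}

A region may contain vertices that belong to other classes, and the work spent
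on it may be lost. The next lemma shows that every loss is explained by the
true solution.

\begin{lemma}\label{witness}
If a terminal $z$ is promoted from level $j$, then $|K(z)|>2^j$, or $z$ has a
neighbor whose rank lies in the same $j$-cell as $r(z)$.
\end{lemma}
\begin{proof}
Let $B$ be the $j$-cell containing $r(z)$, and assume $|K(z)|\le2^j$. It
suffices to find a connected set $X$ such that $z\in X$,
$X\not\subseteq K(z)$, and $r(v)\in B$ for all $v\in X$. Some arc within $X$
then joins $K(z)$ to another class, whose terminal is the required neighbor.

After an overflow, take $X=R(z)$. It is larger than $K(z)$, and its ranks lie
in $B$ by Lemma~\ref{invariants}(a) and (d).

After a conflict between $t$ and $t'$ at the arc $(u,v)$, take
$X=R(t)\cup R(t')\cup\{u\}$. This set is connected and contains two terminals,
one of which is $z$. Both have level at least $j$, so each of the intervals
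$[\theta_t,r(t)]$ and $[\theta_{t'},r(t')]$ lies within a $j$-cell. Both
intervals contain $\theta$, so both lie within $B$. By
Lemma~\ref{invariants}(d), so do the ranks of all vertices in the two regions.
If $u$ is in neither region, it is a Min-vertex with one successor in each,
and $r(u)$ is the rank of one of these.
\qed\end{proof}

Call a level $j\le J$ \emph{bad} if some $j$-cell has more than $n/\sqrt{s_j}$
elements, and let $\beta$ be the sum of $2^j$ over the bad levels.

\begin{proposition}\label{time}
On a binary positive game of crowding $D$, the algorithm takes
$O(m+n+D+n\beta)$ time.
\end{proposition}
\begin{proof}
We keep the waiting terminals in lists, one for each appointment, and the
lists in a binary heap. The lists for the ranks of the members of $S_J$ are
inserted at the start. The first list is removed if it is empty when the next
active terminal is to be chosen. A new list is needed only when a terminal is
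promoted from level $J$. So the heap costs $O(\sqrt n\log n)$ time, plus
$O(\log n)=O(2^J)$ for each such promotion.

Since the game is binary, an activation takes time proportional to the size of
the region it builds, apart from its conflicts, each of which causes a
promotion. The final regions have total size $O(m+n)$. Every other region is
removed by a promotion from some level $j\le J$ and has at most $2^j+1$
vertices. The total time is thus $O(m+n)$, plus $O(2^j)$ for each promotion
from level $j$.

A terminal $t$ is promoted at most once from each level. If it is promoted
from level $j$, Lemma~\ref{witness} leaves three possibilities:
$2^j<|K(t)|$, or $j$ is bad, or $\gap(t)<n/\sqrt{s_j}$. The last inequality
says that $2^j<2\log(n/\gap(t))$. Summing geometric series, the promotions of
$t$ cost
\[
O\Bigl(|K(t)|+\beta+\log\frac n{\gap(t)}\Bigr).
\]
The classes are disjoint, so summing over $t$ gives the bound.
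\qed\end{proof}

\begin{lemma}\label{sample}
If the ranks of the sample form a uniformly random sequence of distinct ranks,
then $\mathbf E[\beta]=O(1)$.
\end{lemma}
\begin{proof}
Level $0$ contributes $1$. For $1\le j\le J$, put $\sigma=\sqrt{s_j}$ and
$h=\lfloor n/(2\sigma)\rfloor\ge n/(4\sigma)$. Divide the ranks into at most
$4\sigma$ blocks of $h$ consecutive ranks and a shorter remainder. If $j$ is
bad, the first $s_j$ members of the sample miss $2h$ consecutive ranks, and so
they miss a whole block. This has probability at most
$4\sigma(1-h/n)^{\sigma^2}\le4\sigma e^{-\sigma/4}$. As $2^j=2\log\sigma$, the
sum over $j$ of $2^j$ times this bound is at most a constant.
\qed\end{proof}

\subsubsection{Few Orders Are Crowded.}
The neighbors of a terminal depend on the payoffs, and a game can bring close
payoffs together on purpose, as the sorting networks in \cite{AHMS} do.
However, a graph with $m$ arcs can do so in only $2^{O(m)}$ ways.

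Fix a game graph, together with the players of its vertices. An \emph{order}
is a bijection $r:T\to\{1,\dots,n\}$. Let $D(r)$ be the largest crowding of a
payoff function, with any signs, whose ranks are given by $r$.

\begin{lemma}\label{count}
For every game graph with $m$ arcs and $n\le m$ terminals,
\[
\frac1{n!}\sum_r2^{D(r)/6}\le2^{7m}.
\]
\end{lemma}
\begin{proof}
Take payoffs that attain $D(r)$. For each terminal $t$ that has a neighbor,
choose a neighbor $\nu(t)$ with $|r(t)-r(\nu(t))|=\gap(t)$. In the graph with
edges $\{t,\nu(t)\}$, no subgraph has more edges than vertices. Every nonempty
subgraph thus has a vertex of degree at most two, and the graph is
3-colorable. Hence there is a set $I$ of terminals on which $\nu$ is defined,
with $\nu(I)\cap I=\emptyset$, that contributes at least a third of the
crowding. That is,
\begin{equation}\label{product}
2^{D(r)/6}\le\prod_{t\in I}\sqrt{\frac n{|r(t)-r(\nu(t))|}}\,.
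\end{equation}

We encode $I$ and the restriction of $\nu$ to $I$ by three bits per arc. One
bit says whether both ends of the arc lie in the same class. Since classes are
connected, these bits determine them. For each $t\in I$, we then pick an arc
joining $K(t)$ and $K(\nu(t))$ and mark its end in $K(t)$. The other two bits
of each arc record these marks. So at most $8^m$ pairs $(I,\nu|_I)$ arise as
$r$ varies.

Fix one such pair, and sum the right-hand side of (\ref{product}) over
\emph{all} orders. The sum only grows if we extend it to all maps
$r:T\to\{1,\dots,n\}$ with $r(t)\ne r(\nu(t))$ for $t\in I$. Once $r$ is fixed
outside $I$, the sum factors over $t\in I$, because $\nu(I)\cap I=\emptyset$.
Each factor is at most $2\sum_{d=1}^n\sqrt{n/d}\le4n$. The whole sum is
therefore at most $(4n)^n\le(4e)^nn!\le16^mn!$. Multiplying by $8^m$ proves
the lemma.
\qed\end{proof}

\begin{corollary}\label{tail}
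For $\Delta\ge0$, all but a $2^{-\Delta}$ fraction of the orders satisfy
$D(r)\le42m+6\Delta$. If $r$ is drawn from a distribution of Shannon entropy
$H$, then $\mathbf E[D(r)]\le42m+6(\log n!-H)$.
\end{corollary}
\begin{proof}
The first claim is Markov's inequality. For the second, let $\mu$ be the
distribution. By concavity of the logarithm,
\[
\frac{\mathbf E[D(r)]}6+H=\sum_{r:\mu(r)>0}\mu(r)\log\frac{2^{D(r)/6}}{\mu(r)}
\le\log\sum_r2^{D(r)/6}\le7m+\log n!\,,
\]
as required.
\qed\end{proof}

\subsubsection{Linear Time.}
Given an arbitrary SRG, we make it binary, run the algorithm above on its
positive and on its negative part, and recover the strategies by
Proposition~\ref{basic}(c). Neighbors and their rank differences are the same
in each part as in the whole binary game, and each part has at most $n$
terminals. So the crowdings of the two parts add up to at most that of the
binary game. Its graph has $O(m)$ arcs and does not depend on the payoffs, so
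Corollary~\ref{tail} applies to it. Finally, we alternate the steps of this
procedure with those of Section~\ref{sec:worst}, and stop when either
finishes.

For a deterministic algorithm, let the sample of each part be its first $s_J$
terminals in the input numbering. Suppose that fixed payoffs are assigned to
the terminals by a uniformly random bijection. Given which terminals lie in a
part, their order is uniform, so Lemma~\ref{sample} applies. Also
$\mathbf E[D]=O(m)$, by Corollary~\ref{tail} with $H=\log n!$. Taking
expectations in Proposition~\ref{time}, which requires no independence between
$D$ and $\beta$, we obtain the following.

\begin{theorem}\label{average}
There is a deterministic comparison-based algorithm that strongly solves every
SRG in $O(m\sqrt{\log n})$ time and has the following property. For every game
graph and every set of $n$ distinct payoffs, its average running time over the
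$n!$ assignments of these payoffs to the terminals is $O(m)$.\qed
\end{theorem}

If we draw the samples at random instead, Lemma~\ref{sample} applies to every
input, and the expected time on an input with order $r$ is $O(m+D(r))$.
Corollary~\ref{tail} then gives our main result.

\begin{theorem}\label{main}
There is a comparison-based Las Vegas algorithm that strongly solves every SRG
in $O(m\sqrt{\log n})$ time and has the following properties on every game
graph, with absolute constants.
\begin{itemize}
\item[(a)] For every $\Delta\ge0$, there is a set of at most $2^{-\Delta}n!$
orders such that the expected time is $O(m+\Delta)$ for all payoffs whose
order is outside this set.
\item[(b)] If the payoffs are random and their order has entropy $H$, the
expected time is $O(m+\log n!-H)$.
\end{itemize}
The algorithm is given neither $\Delta$ nor the distribution.\qed
\end{theorem}

\begin{remark}
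Suppose that the payoffs are independent, with possibly different densities on
$[-1,1]$, all bounded by $\phi/2$. Then no order has probability above
$\phi^n/n!$, and the expected time is $O(m+n\log\phi)$. Suppose instead that
an adversary sees a uniformly random order and then changes $k$ payoffs. Each
resulting order comes from at most $n^{2k}$ original ones, so the expected
time is $O(m+k\log n)$.
\end{remark}

\begin{remark}
The crowding is not $O(m)$ for all orders. Take a directed path
$v_1,\dots,v_n$ of Max-vertices, and give $v_i$ an arc to a terminal of
positive payoff and rank $i$. Every gap is $1$, so $D=n\log n$ while $m<2n$.
Thus Proposition~\ref{time} does not give a linear bound in the worst case.
\end{remark}

\end{document}
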